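\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EXP}[1]{\mathsf{E}\left[#1\right]}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\PX}{\mathcal{P}_X}

\begin{document}
\title{A Direct Convergence Proof for the Incremental Recursive Prediction Error Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sensors that estimate a common parameter of their linear state-space models with the incremental recursive prediction error algorithm of Sundhar Ram, Veeravalli and Nedi\'c. The original convergence proof embeds the network in a larger centralized system and then appeals to the convergence theory of recursive identification. We give a short direct proof that needs neither step. The original statement, almost sure convergence to a local minimum, is false even for one sensor. We prove its corrected form, for any closed convex constraint set and without strengthening the moment or step-size conditions: almost surely, unless the algorithm blows up, the cost converges and every limit point of the iterates is stationary. Four examples show that the corrections are necessary.
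\end{abstract}

\section{Introduction}
Sensors that observe a common field can estimate its parameters without pooling their data. In the incremental recursive prediction error (IRPE) algorithm of \cite{RVN}, one estimate travels around a cycle of sensors. Each sensor adjusts it using its latest prediction error and a filter of fixed size. The method combines the incremental gradient algorithm \cite{NB} with the recursive prediction error (RPE) algorithm \cite{LS}.

The main result of \cite{RVN}, Theorem~2 there, asserts that the iterates converge with probability~1 to a local minimum of the mean-square prediction error.\footnote{All references to \cite{RVN} are to the arXiv version of April 2008.} For $m$ sensors with states of dimension $q$, its proof constructs a centralized system of dimension $m^2q$ and matches the iterates of the two systems. Convergence itself is taken from \cite[Theorem~4.3]{LS}.

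In this paper, we prove convergence directly, in three short lemmas. The statement has to be corrected first, because as printed it is false. Under its hypotheses the iterates can stop at a maximum, jump forever between two non-stationary points, escape to infinity, or fail to settle on one of a circle of stationary points. What we prove is convergence to the set of stationary points, on an explicit stability event. This event contains almost every sample path on which the iterates converge. Our examples have one sensor, so they also apply to the RPE theorem as restated in \cite[Theorem~1]{RVN}. We make no claim against the formulation in \cite{LS}.

The classical analysis of such recursions compares them with a differential equation \cite{Ljung77}, and our stability event is a variant of the boundedness condition used there. Dependent noise is commonly handled by a Poisson equation \cite{BMP} or a perturbed test function \cite{KY}. Convergence to a single point is proved in \cite{Tadic} under a {\L}ojasiewicz inequality, with no projection and with regularly decreasing step-sizes. The use of the Moreau envelope as a Lyapunov function for projected stochastic methods is due to \cite{DD}; see \cite{LZSL} for incremental methods and \cite{LM} for almost sure convergence. Closest to our argument is \cite{AL}, which combines the envelope with a Poisson equation; a related combination appears in \cite{LXZ}. The result in \cite{AL} for state-dependent data assumes a bounded solution of the Poisson equation. It does not cover the IRPE algorithm, whose gradient estimates are unbounded and may have infinite variance.

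Our contribution is the short argument and the examples. Two devices keep the argument short: we make a truncated noise covariance a variable of the Lyapunov function, and we compare two envelopes instead of counting crossings. We do not know an earlier source for either, although both are elementary.

Sections~\ref{sec:PS} and~\ref{sec:not} give the model and the notation. Section~\ref{sec:over} outlines the argument, and Section~\ref{sec:prelim} lists the facts it uses. The algorithm and the theorem are in Section~\ref{sec:IRPE}, followed by extensions and conclusions in Sections~\ref{sec:ex} and~\ref{sec:con}. Appendix~\ref{app:proof} contains the proof and Appendix~\ref{app:ex} the examples.

\section{Problem Formulation}
\label{sec:PS}
The unknown parameter $x^*$ lies in a set $X\subseteq\mathbb{R}^d$. When the parameter is $x$, sensor $i\in\{1,\ldots,m\}$ has the model
\begin{equation}
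\Theta_i(k+1;x)=D_i(x)\Theta_i(k;x)+W_i(k;x),\qquad R_i(k;x)=H_i\Theta_i(k;x)+V_i(k).
\label{eq:model}
\end{equation}
We write $\theta_i(k)=\Theta_i(k;x^*)$ for the actual state and $r_i(k)=R_i(k;x^*)$ for the actual measurement. The noise is zero-mean and i.i.d. We take this to mean that the vectors $(W_i(k;x^*),V_i(k+1))_{i\le m}$, $k\ge0$, are i.i.d.\ and independent of the initial states, which are square integrable. Within one such vector, the sensors may be arbitrarily dependent.

Let $G_i(x)$ be the steady-state Kalman gain of (\ref{eq:model}), given by the stabilizing solution of the Riccati equation, and let $F_i(x)=D_i(x)-G_i(x)H_i$. The predictor states and the cost are
\begin{align*}
\phi_{i,k+1}(x)&=F_i(x)\phi_{i,k}(x)+G_i(x)r_i(k),\\
f(x)&=\lim_{n\to\infty}\frac1n\sum_{k=1}^n\sum_{i=1}^m\EXP{|r_i(k)-H_i\phi_{i,k}(x)|^2},
\end{align*}
where $\phi_{i,1}(x)$ is deterministic. The problem is to minimize $f$ over $X$. A point $\bar x\in X$ is \emph{stationary} if $\nabla f(\bar x)^T(x-\bar x)\ge0$ for all $x\in X$.

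\section{Notation}
\label{sec:not}
For vectors and matrices, $\ip{A}{B}=\operatorname{tr}(A^TB)$ and $|A|^2=\ip{A}{A}$. We write $A\preceq B$ when $B-A$ is positive semidefinite, and $\PX$ for the Euclidean projection onto $X$. A matrix is \emph{stable} if its spectral radius is below $1$, or equivalently if some induced norm of it is below $1$. The letter $C$ denotes a deterministic constant that may change from line to line.

\section{Proof Overview}
\label{sec:over}
The true states and the filter states together obey one linear recursion, and each parameter update is a quadratic function of its state $y_k$. We show three things.
\begin{enumerate}
\item \emph{Stability:} the updates are square summable. This uses the Lyapunov norm of a slowly varying system, as in \cite{Desoer}.
\item \emph{Averaging:} up to a convergent series, $y_ky_k^T$ can be replaced by a steady-state covariance. This is one telescoping identity, an explicit case of the technique of \cite{BMP,KY}, together with Kolmogorov's truncation.
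\item \emph{Descent:} up to a convergent series, a Moreau envelope of the cost decreases over each cycle. This joins the cycle estimate of \cite{NB} to the idea of \cite{DD}.
\end{enumerate}
Applying the third step to two envelopes finishes the proof. No enlarged system, limiting differential equation or Sard-type condition is needed, nor a crossing argument as in \cite{LM}.

\section{Preliminaries}
\label{sec:prelim}
Besides the Borel--Cantelli lemma, we use three textbook facts.

\subsection{Kalman predictor}
The matrix $F_i(x)$ is stable; this is what it means for the Riccati solution to be stabilizing. That solution exists whenever $D_i(x)$ is stable and the covariance of $V_i(k)$ is positive definite \cite[Ch.~4]{AM}.

\subsection{Martingale convergence}
Let $\{\mathcal F_k\}$ be a filtration, and let $\zeta_k$ be square integrable and $\mathcal F_{k+1}$-measurable with $\EXP{\zeta_k\mid\mathcal F_k}=0$. Then $\sum_k\zeta_k$ converges almost surely on the event $\sum_k\EXP{\zeta_k^2\mid\mathcal F_k}<\infty$ \cite[Sec.~12.13]{Williams}.

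\subsection{Contractive recursions}
Let $t_k,b_k\ge0$ and $0\le\gamma<1$, and suppose that $t_{k+1}\le\gamma t_k+b_k$ for all large $k$. Iterating bounds $t_k$ by a geometric term plus the convolution of $\{b_k\}$ with $\{\gamma^k\}$. Hence
\begin{equation}
b_k=o(\sqrt k)\ \Rightarrow\ t_k=o(\sqrt k),\qquad\quad \sum_kb_k^4<\infty\ \Rightarrow\ \sum_kt_k^4<\infty.
\label{eq:conv}
\end{equation}

\section{Incremental Recursive Prediction Error Algorithm}
\label{sec:IRPE}
Sensor $i$ stores a vector $\psi_{i,k}$ and a matrix $\chi_{i,k}$ with columns $\chi_{i,k}^{(\ell)}$, $\ell=1,\ldots,d$. They approximate the predictor state and its partial derivatives. The initial values $x_0\in X$, $\psi_{i,1}$ and $\chi_{i,1}$ are fixed. In slot $k\ge1$, set $z_{0,k}=x_{k-1}$ and compute, for $i=1,\ldots,m$,
\begin{align}
z_{i,k}&=\PX\left[z_{i-1,k}+\alpha_k(H_i\chi_{i,k})^T\big(r_i(k)-H_i\psi_{i,k}\big)\right],\label{eq:z}\\
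\psi_{i,k+1}&=F_i\psi_{i,k}+G_ir_i(k),\label{eq:psi}\\
\chi^{(\ell)}_{i,k+1}&=F_i\chi^{(\ell)}_{i,k}+(\partial_\ell F_i)\psi_{i,k}+(\partial_\ell G_i)r_i(k).\label{eq:chi}
\end{align}
Here $F_i$, $G_i$ and their derivatives are evaluated at $z_{i,k}$. The new estimate is $x_k=z_{m,k}$.

In \cite{RVN} the update (\ref{eq:z}) is printed with a minus sign before $\alpha_k$. This is a misprint, since the empirical gradient derived there carries a factor $-2$.

\subsection{Convergence result}
Define the stability event
\[
\Ev=\Big\{\sup_{i,k}|z_{i,k}|<\infty\quad\text{and}\quad\liminf_{k\to\infty}\frac1k\sum_{i=1}^m\big(|\psi_{i,k}|^2+|\chi_{i,k}|^2\big)=0\Big\}.
\]
Its second requirement holds, for instance, when the filter states are bounded along some subsequence.

\begin{theorem}
\label{thm}
Assume the following for every sensor $i$.
\begin{enumerate}
\item The set $X$ is closed and convex and contains $x^*$. For each $x\in X$, the system (\ref{eq:model}) is stable, observable and controllable.
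\item The matrices $F_i$ and $G_i$ are twice continuously differentiable on a neighborhood of $X$.
\item The noises $V_i(k)$ and $W_i(k;x^*)$ have finite second moments.
\end{enumerate}
Let the step-sizes $\alpha_k>0$ satisfy $k\alpha_k\to\mu\in(0,\infty)$. Then the following hold with probability~1.
\begin{enumerate}
\item[(a)] On $\Ev$, we have $z_{i,k}-x_{k-1}\to0$ for each $i$, the sequence $f(x_k)$ converges, and every limit point of $\{x_k\}$ is stationary.
\item[(b)] The event $\Ev$ occurs whenever each of the sequences $\{z_{i,k}\}_k$ converges. It also occurs if $X$ is compact and, for each $i$, there is an induced norm with $\|F_i(x)\|<1$ for all $x\in X$.
\end{enumerate}
\end{theorem}

Condition~1 and the step-size rule are those of \cite{RVN}. Condition~2 is our reading of ``twice differentiable'' there; we use only that the first derivatives are locally Lipschitz. Condition~3 is weaker than in \cite{RVN}, which asks for fourth moments of $V_i(k)$. By (b), the conclusion of (a) is unconditional when $X$ is compact and the sensor states are scalar, or when $X$ is compact and the $F_i$ do not depend on $x$.

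On $\Ev$, the sequence $\{x_k\}$ is bounded and its increments vanish, so its limit points form a connected set. If there are only countably many stationary points, all the $z_{i,k}$ therefore converge to one of them. If these points are also local minima, we obtain the conclusion stated in \cite{RVN}. If $f$ is convex, then $f(x_k)\to\min_Xf$.

\subsection{Necessity of the corrections}
Appendix~\ref{app:ex} gives four one-sensor models that satisfy every hypothesis of \cite[Theorem~2]{RVN} and of Theorem~\ref{thm}.
\begin{enumerate}
\item \emph{A limit need not be a local minimum.} From every initialization, the iterates stop at the strict maximum of $f$ with positive probability. This happens for either sign in (\ref{eq:z}).
\item \emph{The condition on the filters cannot be dropped.} With $X$ compact and $f$ strictly convex, the iterates alternate between two non-stationary points.
\item \emph{Boundedness cannot be dropped.} The filter states stay bounded and the iterates tend to infinity.
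\item \emph{The limit point need not be unique.} The event $\Ev$ occurs and the iterates do not converge.
\end{enumerate}

\section{Extensions}
\label{sec:ex}
The proof uses only that the step-sizes are deterministic, with $0<\alpha_k\le C/k$ and $\sum_k\alpha_k=\infty$. It uses the stability of $D_i(x^*)$ and $F_i(x)$, but not the optimality of the Kalman gain or the inclusion $x^*\in X$. Theorem~\ref{thm} therefore also holds when a smooth family of stable predictors is fitted to a stable linear system outside the model class.

\section{Conclusions}
\label{sec:con}
Convergence of the IRPE algorithm follows from a contraction estimate, a telescoping identity and a descent inequality. The incremental order of the updates contributes only a summable error, so the same proof covers the centralized case $m=1$. Convergence to a local minimum needs assumptions beyond those of \cite{RVN}.

\appendices
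\section{Proof of Theorem~\ref{thm}}
\label{app:proof}

\subsection{State-space model for the algorithm}
Let $y_k$ be the vector with blocks $(\theta_i(k),V_i(k),\psi_{i,k},\chi_{i,k})$, $i\le m$, where the columns of $\chi_{i,k}$ are stacked. Let $e_k$ have blocks $(W_i(k;x^*),V_i(k+1),0,0)$. For a vector $y$ with blocks $(\theta_i,v_i,\psi_i,\chi_i)$, define
\[
\epsilon_i(y)=H_i\theta_i+v_i-H_i\psi_i,\qquad u_i(y)=-(H_i\chi_i)^T\epsilon_i(y).
\]
The model and the algorithm then read
\begin{equation}
z_{i,k}=\PX[z_{i-1,k}-\alpha_ku_i(y_k)],\qquad y_{k+1}=A_ky_k+e_k,
\label{eq:sys}
\end{equation}
where $A_k=\operatorname{diag}(\Lambda_1(z_{1,k}),\ldots,\Lambda_m(z_{m,k}))$ and, with $\partial$ stacking the $d$ partial derivatives,
\[
\Lambda_i=\begin{bmatrix}D_i(x^*)&0&0&0\\0&0&0&0\\G_iH_i&G_i&F_i&0\\(\partial G_i)H_i&\partial G_i&\partial F_i&I_d\otimes F_i\end{bmatrix}.
\]
The matrix $A(x)=\operatorname{diag}(\Lambda_1(x),\ldots,\Lambda_m(x))$ is stable and locally Lipschitz on $X$.

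Let $\bar e_k=e_k\mathbf 1\{|e_k|^2\le k\}$. Since $\sum_{k\ge t}k^{-2}\le2/t$ for $t>0$, we have
\begin{equation}
\sum_k\mathsf P(e_k\ne\bar e_k)\le\EXP{|e_1|^2},\qquad\sum_kk^{-2}\EXP{|\bar e_k|^4}\le2\,\EXP{|e_1|^2}.
\label{eq:trunc}
\end{equation}
So, after discarding a null set, $e_k=\bar e_k$ for all large $k$ and $\sum_k|e_k|^4/k^2<\infty$. In particular $e_k=o(\sqrt k)$. By (\ref{eq:conv}), the sequences $\theta_i(k)$, $V_i(k)$ and $r_i(k)$ are also $o(\sqrt k)$.

This already gives part (b). In both cases the $z_{i,k}$ are bounded, and $\|F_i(z_{i,k})\|\le\gamma<1$ for large $k$ in a norm that does not depend on $k$. (In the first case, choose the norm for $F_i$ at the limit.) Applying (\ref{eq:conv}) to (\ref{eq:psi}) and then to (\ref{eq:chi}) shows that $\psi_{i,k}$ and $\chi_{i,k}$ are $o(\sqrt k)$.

For part (a), \emph{we may assume that $X$ is compact}. Indeed, let $n>|x_0|$ be an integer. On the event $\sup_{i,k}|z_{i,k}|<n$, replacing $X$ by $X\cap\{|x|\le n\}$ changes no iterate. By convexity, it also does not change which points of norm less than $n$ are stationary. These countably many events cover $\Ev$.

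Since $u_i$ is quadratic and $\PX$ is non-expansive, we now have
\begin{equation}
|z_{i,k}-x_{k-1}|+|A_k-A(x_{k-1})|\le C|y_k|^2/k.
\label{eq:step}
\end{equation}
Choose $\rho<1$ larger than the spectral radius of every $A(x)$, $x\in X$. The resolvent of $A(x)$ is bounded and Lipschitz in $x$, uniformly on the circle of radius $\rho$. Cauchy's formula on that circle gives
\begin{equation}
|A(x)^j|\le C\rho^j,\qquad|A(x)^j-A(x')^j|\le C\rho^j|x-x'|.
\label{eq:powers}
\end{equation}

\subsection{Stability of the filters}
\begin{lemma}
\label{lem:stab}
On $\Ev$, we have $\sum_k|y_k|^4/k^2<\infty$.
\end{lemma}
\begin{IEEEproof}
Let $|y|_x^2=\sum_{j\ge0}|A(x)^jy|^2$, so that $|A(x)y|_x^2=|y|_x^2-|y|^2$. By (\ref{eq:powers}), there is $\gamma<1$ with
\[
|y|\le|y|_x\le C|y|,\qquad|A(x)y|_x\le\gamma|y|_x,\qquad|y|_{x'}\le(1+C|x-x'|)|y|_x.
\]
Put $t_k=|y_k|_{x_{k-1}}/\sqrt k$. By (\ref{eq:step}), both $|x_k-x_{k-1}|$ and $|A_k-A(x_k)|$ are at most $Ct_k^2$. Taking the norm $|\cdot|_{x_k}$ in (\ref{eq:sys}) therefore gives
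\[
t_{k+1}\le(\gamma+Ct_k^2)\,t_k+C|e_k|/\sqrt k.
\]
Fix $\delta>0$ with $\gamma':=\gamma+C\delta^2<1$. On $\Ev$ we have $\liminf t_k=0$, because $\theta_i(k)$ and $V_i(k)$ are $o(\sqrt k)$. So there is $n$ such that $t_n\le\delta$ and $C|e_k|/\sqrt k\le(1-\gamma')\delta$ for all $k\ge n$. By induction, $t_k\le\delta$ and $t_{k+1}\le\gamma't_k+C|e_k|/\sqrt k$ for all $k\ge n$. Now (\ref{eq:conv}) gives $\sum_kt_k^4<\infty$.
\end{IEEEproof}

\subsection{Averaging}
Let $\Sigma=\EXP{e_1e_1^T}$ and $\Sigma_k=\EXP{\bar e_k\bar e_k^T}$. The matrices $\Sigma_k$ increase to $\Sigma$, so $\sum_k|\Sigma_{k+1}-\Sigma_k|\le\operatorname{tr}\Sigma$. We treat the noise covariance as a second parameter. For $a=(x,S)$ in the compact set $\mathcal A=X\times\{S:0\preceq S\preceq\Sigma\}$, define
\[
P(a)=\sum_{j\ge0}A(x)^jS\,(A(x)^j)^T,\qquad\text{so that}\qquad P(a)=A(x)P(a)A(x)^T+S.
\]
By (\ref{eq:powers}), $P$ is Lipschitz. Put $a_k=(x_{k-1},\Sigma_k)$ and
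\[
Z_k=y_ky_k^T-P(a_k),\qquad s_k=\frac{1+|y_k|^2}{k}+|\Sigma_{k+1}-\Sigma_k|.
\]
Then $|a_{k+1}-a_k|\le Cs_k$ and $|Z_k|\le Cks_k$. By Lemma~\ref{lem:stab}, $\sum_ks_k^2<\infty$ on $\Ev$.

\begin{lemma}
\label{lem:avg}
For every Lipschitz matrix-valued function $Q$ on $\mathcal A$, the series $\sum_k\alpha_k\ip{Q(a_k)}{Z_k}$ converges almost surely on $\Ev$.
\end{lemma}
\begin{IEEEproof}
Let $M_k=A_ky_ke_k^T+e_k(A_ky_k)^T+\bar e_k\bar e_k^T-\Sigma_k$. Once $e_k=\bar e_k$, we have
\[
y_{k+1}y_{k+1}^T=A_ky_ky_k^TA_k^T+\Sigma_k+M_k.
\]
Subtract the equation for $P(a_k)$. Using (\ref{eq:step}), the Lipschitz property of $P$ and $1+|y_k|^2\le ks_k$, we get
\begin{equation}
Z_{k+1}=A(x_{k-1})Z_kA(x_{k-1})^T+M_k+O(ks_k^2).
\label{eq:Z}
\end{equation}
Define
\[
B_k(a)=\sum_{j\ge0}\alpha_{k+j}(A(x)^j)^TQ(a)A(x)^j,\qquad U_k=\ip{B_k(a_k)}{Z_k}.
\]
By (\ref{eq:powers}), the norm and the Lipschitz constant of $B_k$ are at most $C/k$. Moreover, $\alpha_kQ(a)=B_k(a)-A(x)^TB_{k+1}(a)A(x)$. Hence, by (\ref{eq:Z}), for large $k$,
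\begin{align*}
\alpha_k\ip{Q(a_k)}{Z_k}&=U_k-\ip{B_{k+1}(a_k)}{Z_{k+1}-M_k}+O(s_k^2)\\
&=U_k-U_{k+1}+\ip{B_{k+1}(a_k)}{M_k}+O(s_k^2+s_ks_{k+1}).
\end{align*}
On $\Ev$ the errors are summable and $U_k=O(s_k)\to0$.

It remains to sum $\zeta_k=\ip{B_{k+1}(a_k)}{M_k}$. The variables $y_k$, $A_k$ and $a_k$ are measurable with respect to $\mathcal F_k=\sigma(y_1,e_1,\ldots,e_{k-1})$, and $e_k$ is independent of $\mathcal F_k$. Each $y_k$ is square integrable, since the $A_k$ are bounded. So the $\zeta_k$ are square integrable martingale differences, with
\[
\EXP{\zeta_k^2\mid\mathcal F_k}\le Ck^{-2}\left(|y_k|^2+\EXP{|\bar e_k|^4}\right).
\]
This is summable on $\Ev$ by (\ref{eq:trunc}) and Lemma~\ref{lem:stab}, as $|y_k|^2\le1+|y_k|^4$. Thus $\sum_k\zeta_k$ converges almost surely on $\Ev$.
\end{IEEEproof}

\subsection{Descent over one cycle}
Define symmetric matrices $K$ and $Q_w$, for $w\in\mathbb R^d$, by
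\[
y^TKy=\sum_i|\epsilon_i(y)|^2,\qquad y^TQ_wy=2\sum_iw^Tu_i(y).
\]
Let $J(a)=\ip{K}{P(a)}\ge0$. If the parameter is frozen at $x$, the $\psi$-blocks in (\ref{eq:sys}) follow the recursion for $\phi_{i,k}(x)$, and $\EXP{y_ky_k^T}\to P(x,\Sigma)$. Therefore $f(x)=J(x,\Sigma)$.

Writing $\nabla$ for the gradient in $x$, we claim that
\begin{equation}
w^T\nabla J(a)=\ip{Q_w}{P(a)}.
\label{eq:grad}
\end{equation}
Both sides are linear in $S$, and $0\preceq S\preceq\Sigma$. So it suffices to take $S=bb^T$, where the $\psi$- and $\chi$-blocks of $b$ vanish. The $\theta$- and $v$-blocks of $A(x)^jb$ do not depend on $x$. By induction on $j$, its $\chi$-blocks are the derivatives of its $\psi$-blocks. Hence $\nabla|\epsilon_i(A(x)^jb)|^2=2u_i(A(x)^jb)$. Summing over $i$ and $j$ gives (\ref{eq:grad}), since the series converge uniformly near each point of $X$. In particular, $J$ and $\nabla J$ are Lipschitz on $\mathcal A$.

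Let $L>0$ be a Lipschitz constant of $\nabla J$. For $\lambda\ge L$ and $a=(x,S)$, define the Moreau envelope
\[
\Phi_\lambda(a)=\min_{p\in X}\left\{J(p,S)+\lambda|x-p|^2\right\}.
\]
The objective is strongly convex in $p$. Its minimizer $p=p_\lambda(a)$ and the residual $w=w_\lambda(a):=x-p$ satisfy
\begin{equation}
\ip{\nabla J(p,S)-2\lambda w}{z-p}\ge0\qquad\text{for all }z\in X.
\label{eq:opt}
\end{equation}
Taking $z=x$ gives
\begin{equation}
w^T\nabla J(x,S)\ge w^T\nabla J(p,S)-L|w|^2\ge\lambda|w|^2.
\label{eq:angle}
\end{equation}
Next, write (\ref{eq:opt}) for $a$ and for $a'=(x',S')$, each with $z$ equal to the other minimizer, and add. This gives $(2\lambda-L)|p-p'|\le2\lambda|x-x'|+L|S-S'|$. So $w_\lambda$ is Lipschitz on $\mathcal A$.

\begin{lemma}
\label{lem:desc}
Let $\lambda\ge L$. Almost surely on $\Ev$, the sequence $\Phi_\lambda(a_k)$ converges and $\liminf_k|w_\lambda(a_k)|=0$.
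\end{lemma}
\begin{IEEEproof}
Write $p_k=p_\lambda(a_k)$ and $w_k=x_{k-1}-p_k$. By non-expansiveness of $\PX$ and (\ref{eq:step}),
\[
|z_{i,k}-p_k|^2\le|z_{i-1,k}-p_k-\alpha_ku_i(y_k)|^2\le|z_{i-1,k}-p_k|^2-2\alpha_kw_k^Tu_i(y_k)+Cs_k^2.
\]
Sum over $i$, substitute $y_ky_k^T=P(a_k)+Z_k$, and use (\ref{eq:grad}) and (\ref{eq:angle}):
\[
|x_k-p_k|^2\le|w_k|^2-\lambda\alpha_k|w_k|^2-\alpha_k\ip{Q_{w_k}}{Z_k}+Cs_k^2.
\]
Since $\Phi_\lambda(a_{k+1})\le J(p_k,\Sigma_{k+1})+\lambda|x_k-p_k|^2$, it follows that
\[
\Phi_\lambda(a_{k+1})\le\Phi_\lambda(a_k)-\lambda^2\alpha_k|w_k|^2+c_k,
\]
where
\[
c_k=Cs_k^2+C|\Sigma_{k+1}-\Sigma_k|-\lambda\alpha_k\ip{Q_{w_k}}{Z_k}.
\]
The series $\sum_kc_k$ converges, by Lemma~\ref{lem:avg} with $Q(a)=Q_{w_\lambda(a)}$. So $\Phi_\lambda(a_k)-\sum_{j<k}c_j$ is bounded below, and it decreases by at least $\lambda^2\alpha_k|w_k|^2$ at step $k$. Hence $\Phi_\lambda(a_k)$ converges and $\sum_k\alpha_k|w_k|^2<\infty$. As $\sum_k\alpha_k=\infty$, we get $\liminf_k|w_k|=0$.
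\end{IEEEproof}

\subsection{Rest of the proof}
Inserting the minimizer for $\Phi_{2L}$ into the definition of $\Phi_L$, and vice versa, gives
\[
L|w_{2L}(a)|^2\le\Phi_{2L}(a)-\Phi_L(a)\le L|w_L(a)|^2.
\]
By Lemma~\ref{lem:desc}, along $\{a_k\}$ the middle term converges and the right side has lower limit $0$. So the middle term tends to $0$, and $w_{2L}(a_k)\to0$.

Let $\bar x$ be a limit point of $\{x_k\}$. Then $(\bar x,\Sigma)$ is a limit point of $\{a_k\}$, so $w_{2L}(\bar x,\Sigma)=0$. Now (\ref{eq:opt}) says that $\bar x$ is stationary. Also, $f(\bar x)=\Phi_{2L}(\bar x,\Sigma)=\lim_k\Phi_{2L}(a_k)$ is the same for every limit point, so $f(x_k)$ converges. Finally, $z_{i,k}-x_{k-1}\to0$ by (\ref{eq:step}) and Lemma~\ref{lem:stab}. This proves Theorem~\ref{thm}.\hfill$\blacksquare$

\section{Counterexamples to the Uncorrected Statement}
\label{app:ex}
This appendix is not used in the proof above. Take $m=1$, drop the index $i$, and let $\alpha_k=1/k$. The state and the measurement lie in $\mathbb R^2$, with $H=I$ and $D(x)=5N(x)$, where $N(x)^2=0$. The noise coordinates are independent, and $W$ and $V$ have covariances $4I$ and $I$. Such a system is stable, observable and controllable.

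The Riccati equation has the solution $\Pi=4I+20NN^T$. Indeed, $N\Pi=4N$, so $G=D\Pi(\Pi+I)^{-1}=4N$ and $D\Pi D^T-G(\Pi+I)G^T+4I=\Pi$. Thus $F=N$, and the algorithm is
\begin{gather*}
x_k=\PX\left[x_{k-1}+\chi_k^T(r(k)-\psi_k)/k\right],\qquad\psi_{k+1}=N(x_k)(\psi_k+4r(k)),\\
\chi_{k+1}^{(\ell)}=N(x_k)\chi_k^{(\ell)}+\partial_\ell N(x_k)(\psi_k+4r(k)).
\end{gather*}
Let $T=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$. In the first example the noise is Gaussian. In the others, $N(x^*)=0$, the coordinates of $W$ are $\pm2$, and those of $V$ are $\pm1$. The coordinates $r^{(1)}(k)$ and $r^{(2)}(k)$ then lie in $\{\pm1,\pm3\}$.

\subsection{Convergence to a maximum}
Let $X=[0,1]$, $x^*=1$ and $N(x)=x^2T$. For $k\ge2$ the prediction of $r(k+1)$ is $4x^2Tr(k)$. Since $\EXP{r^{(2)}(k)^2}=5$ and $\EXP{r^{(1)}(k+1)r^{(2)}(k)}=20$, we have
\[
f(x)=f(1)+80(1-x^2)^2.
\]
So $0$ is the strict maximum of $f$ on $X$. If $x_k=0$ for some $k\ge1$, then $\chi_{k+1}=0$, and the iterates stay at $0$ forever.

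If $\chi_k\ne0$, the step in slot $k$ is a non-degenerate Gaussian given the past, so $x_k=0$ with positive probability. This covers $\chi_1\ne0$. If $\chi_1=0$, then $x_1=x_0$, and either $x_1=0$ or $\chi_2=2x_0T(\psi_1+4r(1))\ne0$ almost surely. Thus every initialization is absorbed at $0$ with positive probability. The sign in (\ref{eq:z}) plays no role.

\subsection{Unstable filters on a compact set}
Let $X=[-1,1]$ and $x^*=0$. Put $N(x)=10x^4T$ for $x\ge0$ and $N(x)=10x^4T^T$ for $x\le0$. Then $f(x)=10+8000x^8$, whose only stationary point is $0$. Note that $N'(\pm1)=\pm4N(\pm1)$.

Let $n_k=(0,1)^T$ for odd $k$ and $n_k=(1,0)^T$ for even $k$. Start from $\psi_1=1000\,n_1$ and $\chi_1=-2\psi_1$. We show by induction that
\[
\psi_k=c_kn_k,\qquad\chi_k=t_k\psi_k,\qquad c_k\ge1000\cdot9^{k-1},\qquad|t_k-2(-1)^k|\le1-2^{1-k}.
\]
Assume this for $k$, and let $\eta=n_k^Tr(k)\in[-3,3]$. The step $t_kc_k(\eta-c_k)/k$ has sign $(-1)^{k+1}$ and modulus above $2$, so $x_k=(-1)^{k+1}$. The filter equations then give the same form at time $k+1$, with
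\[
c_{k+1}=10(c_k+4\eta)\ge9c_k,\qquad t_{k+1}=\frac{t_kc_k}{c_k+4\eta}+4(-1)^{k+1}.
\]
The fraction differs from $t_k$ by at most $36/(c_k-12)\le2^{-k}$, which completes the induction. So $x_k=(-1)^{k+1}$ for all $k\ge1$, on every sample path.

\subsection{Escape to infinity}
Let $N(x)=b(x)T$ with $b(x^*)=0$, and start from $\psi_1=0$ and $\chi_1=0$. Then $x_1=x_0$ and, since $T^2=0$,
\begin{equation}
x_{k+1}=\PX[x_k-\gamma_k\nabla b(x_k)],\qquad\gamma_k=\frac{4r^{(2)}(k)\big(4b(x_k)r^{(2)}(k)-r^{(1)}(k+1)\big)}{k+1}.
\label{eq:gd}
\end{equation}
Whenever $1\le b(x_k)\le2$, we have $4\le(k+1)\gamma_k\le324$.

Take $X=[0,\infty)$, $b(x)=1+(x-1)e^{-x}$, $x^*=0$ and $x_0=3$. On $[3,\infty)$ we have $1\le b\le2$ and $b'<0$, so the iterates increase. A finite limit would contradict $\sum_k\gamma_k=\infty$. Hence $x_k\to\infty$, while the filter states stay bounded.

\subsection{Bounded iterates without a limit}
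This example adapts the ``Mexican hat'' construction; see \cite{AMA}. Let $X$ be the disc $|x|\le3$ in $\mathbb R^2$, with polar coordinates $(\varrho,\vartheta)$. For $\varrho>1$ put
\[
\sigma=\frac1{\varrho-1},\qquad\kappa=\cos(\sigma-\vartheta),\qquad h=\exp\big(-\sigma+2\sin(\sigma-\vartheta)\big),
\]
and let $h=0$ for $\varrho\le1$. The function $h$ is smooth. It has no critical point with $\varrho>1$, because $\partial_\sigma h=(2\kappa-1)h$ and $\partial_\vartheta h=-2\kappa h$. In (\ref{eq:gd}), take a smooth $b$ that equals $1+h$ for $\varrho\le2$ and vanishes at some $x^*\in X$. Start from $\sigma_0=\vartheta_0$ sufficiently large, and follow the angle continuously along the steps.

For large $\sigma$, a step has length $O(\gamma_k\sigma^2h)$, far less than the distance $1/\sigma$ to the unit circle. It decreases $h$, since $\gamma_k$ is bounded and the Hessian of $h$ tends to $0$ at the circle. By induction, $h(x_k)\le e^{-\sigma_0}$ and $\sigma_k\ge\sigma_0-2$ for all $k$. By Taylor's formula, the coordinates change in one step by
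\[
\Delta\sigma=-\gamma_kh\big(\sigma^4(2\kappa-1)+o(1)\big),\qquad\Delta\vartheta=\gamma_kh\big(2\kappa\varrho^{-2}+o(1)\big),
\]
uniformly as $\sigma\to\infty$. So $\sigma-\vartheta$ changes by less than $1$ per step. It decreases when it lies in $[0,1]$, because there $\kappa\ge\cos1>1/2$. Hence $\sigma_k\le\vartheta_k+1$ for all $k$.

If $x_k$ converged, then $\vartheta_k$, and hence $\sigma_k$, would be bounded. The limit would have $\varrho>1$ and $\nabla b\ne0$, contradicting $\sum_k\gamma_k=\infty$. So the iterates do not converge. They and the filter states are bounded, so $\Ev$ occurs.

\end{document}
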